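\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,booktabs}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\renewcommand{\paragraph}[1]{\smallskip\noindent{\bf #1}~}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\hub}{\operatorname{hub}}
\newcommand{\avg}[1]{\llbracket #1\rrbracket}
\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}\newcommand{\bg}{\mathbf{g}}
\newcommand{\bq}{\mathbf{q}}\newcommand{\bb}{\mathbf{b}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}\newcommand{\bF}{\mathbf{F}}
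\newcommand{\bG}{\mathbf{G}}\newcommand{\bI}{\mathbf{I}}
\newcommand{\bN}{\mathbf{N}}\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}\newcommand{\bY}{\mathbf{Y}}
\newcommand{\hX}{\widehat{\mathbf{X}}}

\begin{document}
\title{What Silence Is Worth in SQuARM-SGD:\\ A Tight Trade-off between Momentum and Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how many messages SQuARM-SGD needs to attain the rate $\mathcal{O}(1/\sqrt{nT})$ on smooth non-convex objectives with heterogeneous data. The algorithm can skip a message through a local step or through its event trigger. After the second kind of skip it keeps applying its last consensus term. We show that this held term is a control variate, and that momentum governs its accuracy. Local steps alone require order $T^{3/4}$ messages per node. With the best threshold sequence and any fixed momentum coefficient $\beta$, the number is $\widetilde\Theta(T^{5/8})$. Momentum starts to help at $1-\beta\approx T^{-1/4}$. From there the number is $\widetilde\Theta(T^{3/4}\sqrt{1-\beta})$, until it reaches $\widetilde\Theta(T^{1/2})$. The lower bounds cover all step-sizes, synchronization gaps, and threshold sequences. On rings, complete graphs, and rings of cliques, our bounds match up to $\log^2T$ jointly in $T$, $\beta$, the number of nodes, the spectral gap, and the compression parameter.
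\end{abstract}

\section{Introduction}

When devices train a model over a bandwidth-limited network, they can save communication by sending shorter messages or by sending fewer of them. SQuARM-SGD, due to Singh, Data, George, and Diggavi \cite{squarm}, does both. Each of $n$ nodes runs SGD with Nesterov's momentum. Every $H$ iterations it checks whether its model has moved far from the copy that its neighbors hold, and if so it sends a compressed correction. The case without momentum is SPARQ-SGD \cite{sparq}. Both methods attain the rate $\mathcal{O}(1/\sqrt{nT})$ of vanilla SGD after $T$ iterations.

The existing analyses treat the trigger and the momentum as sources of error to be controlled. The savings that they certify in the number of messages come from $H$: the non-convex bound of \cite[Theorem 2]{squarm} retains the vanilla rate with $\mathcal{O}((nT)^{3/4}/(\omega\delta^2))$ messages per node, where $\delta$ is the spectral gap and $\omega$ is the compression parameter. In the experiments of \cite{squarm}, momentum improves accuracy but leaves the number of bits unchanged.

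However, the two ways of skipping a message are different. In a local step, a node applies no consensus term. When the triggers do not fire, it still applies one, computed from the old copies. We ask: \emph{can this held term save messages that local steps cannot, and how does the saving depend on the momentum?}

\paragraph{Our contributions.}
We answer this question for the unmodified algorithm. Define
\begin{equation}\label{eq:Psi}
\Psi(\theta):=\min\Big\{\frac{n^{9/8}T^{5/8}}{\sqrt\delta},\ \ (nT)^{3/4}\theta^{1/2},\ \ n^{1/2}T^{5/6}\theta^{2/3}\Big\}.
\end{equation}
{\sf (i)} For every graph, every compression operator, and every $\beta$ with $1-\beta\ge\sqrt{n/T}$, we give a threshold sequence that attains the vanilla rate with $\mathcal{O}(\Psi(1-\beta)\log^2T/(\omega\sqrt\delta))$ messages per node (Theorem~\ref{thm:upper}).
{\sf (ii)} On a family of graphs that includes the ring, no choice of the parameters improves on this by more than $\log^2T$, and taking $\beta$ still closer to one does not help (Theorem~\ref{thm:lower}). Both statements are for large $T$. Table~\ref{tab} summarizes them.

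\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Thresholds & Momentum & Messages per node\\
\midrule
as in \cite{squarm} & fixed $\beta$ & $\mathcal{O}\big((nT)^{3/4}/(\omega\delta^2)\big)$ \cite{squarm}\\
zero (local steps only) & any $\beta$ & $\Omega\big((nT)^{3/4}\big)$\\
best sequence & fixed $\beta$, including $\beta=0$ & $\widetilde\Theta\big(n^{9/8}T^{5/8}/(\omega\delta)\big)$\\
best sequence & $1-\beta=T^{-x}$, $\frac14<x<\frac12$ & $\widetilde\Theta\big(n^{3/4}T^{3/4-x/2}/(\omega\sqrt\delta)\big)$\\
best sequence & best $\beta$ & $\widetilde\Theta\big(n^{5/6}T^{1/2}/(\omega\sqrt\delta)\big)$\\
\bottomrule
\end{tabular}
\caption{Messages that SQuARM-SGD needs for the rate $\mathcal{O}(1/\sqrt{nT})$. The last four rows are proved here. The upper bounds hold on all graphs, and the lower bounds on the graphs of Corollary~\ref{cor}.}\label{tab}
\end{table}

\paragraph{Related work.}
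The closest works are \cite{squarm,sparq}, which take their consensus step from \cite{choco}. Later analyses of event-triggered SGD \cite{eventgrad,zhai} bound the error caused by the threshold and measure the savings experimentally. LAG \cite{lag} has a provable saving, for exact gradients with a server and unequal smoothness constants. For local steps on heterogeneous data, the standard guarantee requires $(nT)^{3/4}$ rounds \cite{unified}, and the responsible term is unavoidable without momentum \cite{wps}. The second row of Table~\ref{tab} is the corresponding baseline in our setting. We know of no earlier lower bound for event-triggered SGD that covers all threshold sequences.

Explicit correction variables remove the heterogeneity drift, both without compression \cite{scaffold,kgt} and with it \cite{beer,motef,cedef}. Even with large mini-batches, the guarantees of BEER and MoTEF \cite{beer,motef} require $\sqrt{nT}/(\omega\delta^3)$ messages for our target accuracy. On a ring this is $n^{13/2}\sqrt T/\omega$, whereas we show that SQuARM-SGD needs $\widetilde{\mathcal{O}}(n^{11/6}\sqrt T/\omega)$. Without compression, mini-batching with accelerated gossip essentially attains the general lower bound of order $\sqrt{nT/\delta}$ rounds \cite{detag,mgdsgd}. Thus SQuARM-SGD, which keeps moving its local models between messages, pays a factor $n^{1/3}$ over that bound, up to logarithms. Momentum is known to help with heterogeneity when the server distributes a common buffer \cite{cheng}, and to reduce the noise in error feedback \cite{ftr}. Here the buffers are never exchanged.

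We borrow several tools. Reading a multiplier off a quadratic penalty is classical \cite{bertsekas}. We use the stable ordering of Chebyshev step-sizes from \cite{lf,agz}; see \cite{yi} for time-varying gains in consensus. Repeated compression of a residual appears in \cite{huang}. Our lower bound uses orthogonal noise as in \cite{drori}, converts disagreement into bias in the spirit of \cite{woodworth}, and uses an all-or-nothing compressor as in \cite{choco,yang}.

\paragraph{Paper organization.}
Section~\ref{sec:setup} recalls the algorithm and defines our thresholds. Section~\ref{sec:main} states the results, and Section~\ref{sec:prelim} collects notation and basic facts. The upper and lower bounds are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}.

\section{Problem Setup and Our Threshold Sequence}\label{sec:setup}

The nodes minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\R^d$, where $f_i(\bx)=\E F_i(\bx,\xi_i)$ and $n\ge2$. The mixing matrix $\bW=(w_{ij})$ is symmetric and doubly stochastic, with spectral gap $\delta=1-|\lambda_2(\bW)|>0$. A compression operator with parameter $\omega\in(0,1]$ satisfies $\E\|\bx-\C(\bx)\|_2^2\le(1-\omega)\|\bx\|_2^2$ for all $\bx$. Its randomness is drawn afresh in each iteration and may be shared by the nodes.

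SQuARM-SGD \cite[Algorithm 1]{squarm} has parameters $\eta,\gamma>0$, $\beta\in[0,1)$, $H\in\mathbb N$, and thresholds $c_t\in[0,\infty]$. We start it from $\bx_i^0=\hat\bx_i^0=\bv_i^{-1}=\mathbf 0$. In iteration $t$, node $i$ computes $\bg_i^t=\nabla F_i(\bx_i^t,\xi_i^t)$ from an independent sample and sets
\[
\bv_i^t=\beta\bv_i^{t-1}+\bg_i^t,\qquad \bx_i^{t+1/2}=\bx_i^t-\eta(\beta\bv_i^t+\bg_i^t).
\]
If $H$ does not divide $t+1$, then $\hat\bx_i^{t+1}=\hat\bx_i^t$ and $\bx_i^{t+1}=\bx_i^{t+1/2}$. Otherwise,
\begin{align}
\hat\bx_i^{t+1}&=\hat\bx_i^t+\mathbf 1\big\{\|\bx_i^{t+1/2}-\hat\bx_i^t\|_2^2>c_t\eta^2\big\}\,\C(\bx_i^{t+1/2}-\hat\bx_i^t),\label{eq:trigger}\\
\bx_i^{t+1}&=\bx_i^{t+1/2}+\gamma\textstyle\sum_jw_{ij}(\hat\bx_j^{t+1}-\hat\bx_i^{t+1}).\label{eq:consensus}
\end{align}
Node $i$ sends a \emph{message}, that is, one compressed vector broadcast to its neighbors, whenever the indicator in \eqref{eq:trigger} is one. Step \eqref{eq:consensus} is executed in either case.

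\subsection{Our Threshold Sequence}\label{sec:schedule}

Throughout, we write
\[
\theta=1-\beta,\qquad\alpha=\eta/\theta,\qquad a=\sqrt{n/T},\qquad\eps=(nT)^{-1/4},\qquad\rho=a/\eps=n^{3/4}T^{-1/4},
\]
so that $a=n\eps^2=\rho^2/n$. We take $H=1$ and
\[
\gamma=\begin{cases}\rho/\delta&\text{if }\theta\ge\rho/\delta\quad\text{(light momentum)},\\ \sqrt\rho&\text{if }\theta<\rho/\delta\quad\text{(heavy momentum)}.\end{cases}
\]
The thresholds are periodic, with period
\begin{equation}\label{eq:K}
K=K(\theta):=\lfloor T/\Psi(\theta)\rfloor=\Big\lfloor\max\big\{\sqrt\delta\,\rho^{-3/2},\ \rho^{-1}\theta^{-1/2},\ (\rho\theta)^{-2/3}\big\}\Big\rfloor .
\end{equation}
Call iteration $t$ \emph{active} if $c_t=0$ and \emph{silent} if $c_t=\infty$.\footnote{The iterates have finite second moments. Hence a large enough finite threshold in place of $\infty$ produces the same run with probability arbitrarily close to one. Our thresholds lie outside the range covered by the convergence theorem of \cite{squarm}.} Let $\ell=\lceil2\omega^{-1}\ln T\rceil$ and $Q=\lceil2\log_2T\rceil$, and let $J$ be the least power of two with $J\ge2/\sqrt\delta$. Let $h_1,\dots,h_J$ be the reciprocals of the $J$ Chebyshev nodes of $[\delta,2]$, in the order of Fact~\ref{fact:cheb} below, and let $h_{J+1}=\dots=h_{2J}=\frac12$. Each period consists of three parts:
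\begin{enumerate}
\item $\ell$ active iterations.
\item $Q$ \emph{sweeps}. A sweep has $2J$ \emph{stages}. Stage $j$ lasts $\lceil h_j/\gamma\rceil$ iterations, of which only the last $\ell$ are active.
\item Silent iterations until the period ends.
\end{enumerate}
The first two parts form the \emph{burst}, whose length we denote by $b$. For large $T$ it is a small fraction of the period; see \eqref{eq:burst}.

\section{Main Results}\label{sec:main}

\subsection{Upper Bound on the Number of Messages}

\begin{assumption}[Smoothness]\label{as:1}
Each $\nabla f_i$ is $L$-Lipschitz, and $f(\mathbf 0)-\inf f\le\Delta$.
\end{assumption}
\begin{assumption}[Bounded Variance]\label{as:2}
The stochastic gradients are unbiased, and $\E\|\nabla F_i(\bx,\xi_i)-\nabla f_i(\bx)\|_2^2\le\sigma^2$ for all $i$ and $\bx$.
\end{assumption}
\begin{assumption}[Bounded Gradient Dissimilarity]\label{as:3}
For some $G\ge0$ and $B\ge1$, we have $\frac1n\sum_i\|\nabla f_i(\bx)\|_2^2\le G^2+B^2\|\nabla f(\bx)\|_2^2$ for all $\bx$.
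\end{assumption}

Let $\bar\bx^t=\frac1n\sum_i\bx_i^t$ and $\Lambda=(2+\ln T)/(\delta\omega)$.

\begin{theorem}\label{thm:upper}
There are absolute constants $c_*,C_*>0$ for which the following holds under Assumptions~\ref{as:1}--\ref{as:3}. Let $T\ge\max\{n^3\Lambda^{C_*},B^4\}$ and $1-\beta\ge\sqrt{n/T}$. Run SQuARM-SGD with $\eta=\frac{c_*(1-\beta)}L\sqrt{n/T}$ and the parameters of Section~\ref{sec:schedule}. Then
\[
\frac1T\sum_{t=0}^{T-1}\E\Big[\|\nabla f(\bar\bx^t)\|_2^2+\frac{L^2}n\sum_{i=1}^n\|\bx_i^t-\bar\bx^t\|_2^2\Big]=\mathcal{O}\Big(\frac{B^2L\Delta+\sigma^2+G^2}{\sqrt{nT}}\Big),
\]
and every node sends $\mathcal{O}\big(\Psi(1-\beta)\log^2T/(\omega\sqrt\delta)\big)$ messages. The hidden constants are absolute.
\end{theorem}

\subsection{Lower Bound for All Threshold Sequences}

Fix $\bW$, $\omega$, $T$, and $\beta$. An \emph{instance} consists of objectives and sample distributions, in any dimension, that satisfy the assumptions with $L=\Delta=\sigma=G=B=1$, together with a compression operator with parameter $\omega$. A tuning $(\eta,\gamma,H,\{c_t\})$ is \emph{$C$-admissible} if on every instance
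\begin{equation}\label{eq:adm}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\bar\bx^t)\|_2^2\le\frac C{\sqrt{nT}}.
\end{equation}
This is the criterion of \cite{squarm}; it imposes no condition on consensus. Let $N^\star(\beta)$ be the infimum, over $C$-admissible tunings, of the worst-case expected number of messages per node.

Call $\bW$ \emph{regular} if it is positive semidefinite, $w_{ii}\le\frac12$ for all $i$, and the permutations that preserve $\bW$ act transitively on the nodes. Let $\nu$ be the number of distinct non-zero eigenvalues of $\bI-\bW$.

\begin{theorem}\label{thm:lower}
For every $C\ge1$ there are $c,n_0>0$ for which the following holds. Let $\bW$ be regular with $n\ge n_0$, and let $T\ge T_0(C,\bW)$. Then for all $\beta\in[0,1)$ and $\omega\in(0,1]$,
\[
N^\star(\beta)\ \ge\ \frac{c\,\nu}\omega\,\Psi\big(\max\{1-\beta,\sqrt{n/T}\}\big).
\]
Moreover, a $C$-admissible tuning with $c_t\equiv0$ sends at least $c(nT)^{3/4}$ messages per node in the worst case.
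\end{theorem}

Let $\bW_k$ be the ring on $k\ge3$ nodes with weights $(\frac14,\frac12,\frac14)$. For $m\ge1$, the \emph{ring of cliques} $\bW_k\otimes\frac1m\mathbf 1\mathbf 1^T$ is regular, with $n=km$, $\delta=\sin^2(\pi/k)$, and $\nu\ge\lfloor k/2\rfloor$. The complete graph $\frac1n\mathbf 1\mathbf 1^T$ is regular with $\nu=\delta=1$. In both cases $\nu=\Omega(1/\sqrt\delta)$, so the two theorems match.

\begin{corollary}\label{cor}
Let $C$ be a sufficiently large absolute constant. On a complete graph or a ring of cliques with $n\ge n_0$, for all large $T$ and all $1-\beta\in[\sqrt{n/T},1]$,
\[
\Omega\Big(\frac{\Psi(1-\beta)}{\omega\sqrt\delta}\Big)\le N^\star(\beta)\le\mathcal{O}\Big(\frac{\Psi(1-\beta)\log^2T}{\omega\sqrt\delta}\Big).
\]
\end{corollary}

\subsection{Effects of Parameters on Communication}

The first term of \eqref{eq:Psi} is the smallest when $1-\beta\ge\rho/\delta$, and it does not contain $\beta$. So a fixed coefficient such as $0.9$ gives no polynomial saving over SPARQ-SGD. The second term takes over at $1-\beta=\rho/\delta$, and the third at $1-\beta=\rho^2$. The best choice is $1-\beta=\sqrt{n/T}$. The exponent $\frac12$ needs both the trigger and the momentum: it becomes $\frac34$ without the former and $\frac58$ without the latter.

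Our thresholds fix the communication times in advance, whereas the lower bound allows thresholds that react to the iterates. In the worst case, therefore, reacting to the iterates gains at most a factor $\log^2T$. The polynomial gain comes from the held term.

\begin{remark}[Scope]
Theorem~\ref{thm:lower} concerns SQuARM-SGD as defined in \cite{squarm}, with constant $\eta,\gamma,\beta,H$. It is not a lower bound for arbitrary algorithms. Its factor $1/\omega$ uses a compressor with shared randomness. We have not optimized $C_*$ or $T_0$, and we make no claim about short runs.
\end{remark}

\section{Preliminaries}\label{sec:prelim}

\paragraph{Matrix notation.}
The matrices $\bX^t,\hX^t,\bG^t,\mathbf\Xi^t\in\R^{d\times n}$ have columns $\bx_i^t$, $\hat\bx_i^t$, $\nabla f_i(\bx_i^t)$, and $\bg_i^t-\nabla f_i(\bx_i^t)$, respectively. Put $\bA=\bI-\bW$ and $\Pi=\bI-\frac1n\mathbf 1\mathbf 1^T$. On the range of $\Pi$, the spectrum of $\bA$ lies in $[\delta,2]$. A bar denotes averaging over the nodes: $\bar\bX=\bX(\bI-\Pi)$. For a random matrix we write $\|\bX\|=(\frac1n\E\|\bX\|_F^2)^{1/2}$. Sequences vanish at negative times, $*$ is convolution in time, and $\partial\bS^t=\bS^t-\bS^{t-1}$.

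\paragraph{Momentum as a filter.}
Let $\Phi_0=\theta(1+\beta)$ and $\Phi_j=\theta\beta^{j+1}$ for $j\ge1$. The local step is
\[
\bX^{t+1/2}=\bX^t-\alpha\bD^t,\qquad\bD=\bS+\bN,\qquad\bS=\Phi*\bG,\qquad\bN=\Phi*\mathbf\Xi.
\]
The sequence $(\Phi_j)_{j\ge0}$ is non-increasing, with $\Phi_0\le2\theta$ and $\sum_{i\le j}\Phi_i=1-\beta^{j+2}$. Hence
\[
\|\Phi\|_1=1,\qquad\|\Phi\|_2^2\le\min\{1,2\theta\},\qquad\|\partial\Phi\|_1\le4\theta,\qquad\textstyle\sum_{j\in\mathbb Z}(\Phi_{j+k}-\Phi_j)^2\le8\theta\min\{1,\theta k\}.
\]
The noises at distinct nodes or times are orthogonal in $L^2$. So, for every unit vector $\bq\in\R^n$ and deterministic scalars $p_t$,
\begin{equation}\label{eq:orth}
\E\big\|\textstyle\sum_tp_t\mathbf\Xi^t\bq\big\|_2^2\le\sigma^2\sum_tp_t^2.
\end{equation}
In particular,
\begin{equation}\label{eq:noise}
\|\bN^t\|\le\sigma,\qquad\|\bar\bN^t\|^2\le2\theta\sigma^2/n,\qquad\|\bN^{t+k}-\bN^t\|^2\le8\sigma^2\theta\min\{1,\theta k\}.
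\end{equation}

\begin{fact}[\cite{lf}, {\cite[Section 3]{agz}}]\label{fact:cheb}
Let $J$ be a power of two. The reciprocals $h_1,\dots,h_J\in[\frac12,\frac1\delta]$ of the Chebyshev nodes of $[\delta,2]$ satisfy $\sum_jh_j\le J/\sqrt{2\delta}$. In the fractal order, for all $\lambda\in[\delta,2]$ and $1\le j\le k\le J$,
\[
\Big|\prod_{i=j}^J(1-h_i\lambda)\Big|\le1,\qquad\Big|\prod_{i=j}^k(1-h_i\lambda)\Big|\le\frac2\delta.
\]
\end{fact}

For our sweep, let $s_j(\lambda)=\prod_{i=j+1}^{2J}(1-h_i\lambda)$. For $\lambda\in[\delta,2]$ we have
\begin{equation}\label{eq:sweep}
|s_0(\lambda)|\le\tfrac15,\qquad\lambda^2\textstyle\sum_{j=1}^{2J}h_js_j(\lambda)^2\le3.
\end{equation}
The first bound holds because the Chebyshev polynomial satisfies $T_J(\frac{2+\delta}{2-\delta})\ge1+J^2\delta\ge5$. In the second, the terms with $j\le J$ contribute at most $\lambda^2J^2e^{-\lambda J}\le1$. The others contribute at most $\frac{\lambda^2}2\sum_{k\ge0}(1-\frac\lambda2)^{2k}\le2$.

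\paragraph{Technical Challenges:}
The following heuristic explains \eqref{eq:K}. The nodes can afford a disagreement of order $\eps$, and the effective step-size is $\alpha\approx a$. Heterogeneous gradients use up this budget in $1/\rho$ local steps. Near equilibrium, however, the consensus term cancels the differences between the local updates, and it goes on doing so while it is held. Its error is the noise that was frozen into it. Gossip averages this noise over $1/\gamma$ iterations, and momentum averages it over $1/\theta$ iterations. The equilibrium lies within the budget only if $\gamma\ge\rho/\delta$. This gives the first two terms of \eqref{eq:K}. The third applies when the momentum buffer changes little during a period.

For the upper bound, the difficulty is that an error left by the burst is applied $K$ times, while the burst amplifies errors at its intermediate stages. For the lower bound, the firing times depend on the iterates and the thresholds are arbitrary. We use symmetry to make the nodes fire together, and then argue for every set of firing times.

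\section{Upper Bound: Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

After dividing the objectives by $L$, we may assume $L=1$. Then $\alpha=c_*a$, and we take $c_*\le\frac14$. In this section, $\lesssim$ hides absolute constants that do not depend on $c_*$, and $\poly$ denotes a factor of at most $\Lambda^{\mathcal{O}(1)}$. We have $\rho\le\Lambda^{-C_*/4}$. We choose $C_*$ so large that each of the finitely many quantities $\poly\cdot\rho^{1/8}$ below is as small as needed. In particular,
\begin{equation}\label{eq:burst}
\rho/\delta\le\gamma\le\sqrt\rho,\qquad b\le\poly/\gamma\le\poly\cdot\sqrt\rho\,K,\qquad1/\rho\le K\le T.
\end{equation}
A period has $(2JQ+1)\ell$ active iterations and there are $\lceil T/K\rceil$ periods, which gives the stated number of messages.

For the rate, we continue the run up to time $T'=K\lceil T/K\rceil\le2T$. For a sequence of matrices, let $\avg{\bS}^2=\frac1{T'}\sum_{t<T'}\|\bS^t\|^2$, and use the same notation for scalar sequences. The main quantity is
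\[
\chi_t:=\|\bX^t\Pi\|+\|\hX^t-\bX^t\|.
\]
All these norms are finite, by induction on $t$.

\subsection{Proof Outline of Theorem~\ref{thm:upper}}

We use four lemmas. The first reduces convergence to a bound on $\chi$.

\begin{lemma}\label{lem:descent}
$\avg{\bar\bG}^2\le4\eps^2(\Delta/c_*+\sigma^2)+6\avg\chi^2$.
\end{lemma}

The next two lemmas concern one period, with time measured from its start. The direction that the held term should cancel is $\bU:=\bS^0\Pi$ for light momentum, and $\bU:=\bD^0\Pi$ for heavy momentum. Let $\bR^t=\alpha(\bD^t-\bU)$ and $w=\max_{t<b}\|\bR^t\|$. Define
\begin{align*}
\phi&:=\max_{\text{sweeps}}\Big\|\gamma\sum_{j=1}^{2J}\ \sum_{t\in\text{stage }j}\bR^t\bA\,s_j(\bA)\Big\|,\\
\Gamma&:=\frac{\alpha\|\bU\|}\rho+K(\phi+\sqrt\gamma\,w)+\max_{b\le t\le K}\Big\|\sum_{u=b}^{t-1}\bR^u\Big\|.
\end{align*}

\begin{lemma}\label{lem:period}
For $t\le b$ we have $\chi_t\le\poly\cdot(\chi_0+\Gamma)$. For $b\le t\le K$ we have $\chi_t\lesssim\chi_0/T+\Gamma$.
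\end{lemma}

\begin{lemma}\label{lem:Gamma}
Let $S$ and $\bar S$ be the root mean squares of $\|\bS^t\|$ and $\|\bar\bS^t\|$ over $0\le t<K$, and let $v^2=K\sum_{t=1}^{K-1}\|\partial\bS^t\|^2$. Then $\Gamma\lesssim c_*\eps(\sigma+S)+\alpha K(\bar S+v)$.
\end{lemma}

\begin{lemma}\label{lem:variation}
We have $\alpha K\le c_*$ and $\alpha K^2\avg{\partial\bS}\lesssim c_*\big(\avg\chi+\avg{\bar\bG}+\eps(\sigma+\avg\bG+\|\bG^0\|)\big)$, where $\bG^0$ is the gradient matrix at the start of the run.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\Gamma_p$ be the value of $\Gamma$ in period $p$. Lemma~\ref{lem:period} gives $\chi_{(p+1)K}\le\frac12\chi_{pK}+\mathcal{O}(\Gamma_p)$. Since $\chi_0=0$, this yields $\sum_p\chi_{pK}^2\lesssim\sum_p\Gamma_p^2$. By \eqref{eq:burst}, $\poly\cdot b/K\le1$. So Lemma~\ref{lem:period} bounds $\avg\chi^2$ by a constant times the average of $\Gamma_p^2$. Lemmas~\ref{lem:Gamma} and~\ref{lem:variation} now give
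\[
\avg\chi\lesssim c_*\big(\avg\chi+\avg{\bar\bG}+\eps(\sigma+\avg\bG+\|\bG^0\|)\big).
\]
By smoothness, $(\E\|\nabla f(\bar\bx^t)\|_2^2)^{1/2}\le\|\bar\bG^t\|+\chi_t$. Assumption~\ref{as:3} therefore gives $\avg\bG\le G+B\avg{\bar\bG}+2B\avg\chi$. It also gives $\|\bG^0\|\le G+B\sqrt{2\Delta}$. As $\eps B\le1$, for small $c_*$ we obtain
\[
\avg\chi\lesssim c_*\big(\avg{\bar\bG}+\eps(\sigma+G+B\sqrt\Delta)\big).
\]
We substitute this into Lemma~\ref{lem:descent} and fix $c_*$ small enough to absorb $\avg{\bar\bG}^2$. Then $\avg{\bar\bG}^2+\avg\chi^2=\mathcal{O}(\eps^2(B^2\Delta+\sigma^2+G^2))$, which proves the theorem.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:descent}}

We use the virtual sequence $\tilde\bx^t=\bar\bx^t-\alpha\beta^2\bar\bv^{t-1}$ of \cite{squarm}, which satisfies $\tilde\bx^{t+1}=\tilde\bx^t-\frac\alpha n\sum_i\bg_i^t$. Smoothness gives
\[
\E f(\tilde\bx^{t+1})\le\E f(\tilde\bx^t)-\frac{\alpha(1-\alpha)}2\|\bar\bG^t\|^2+\frac{\alpha^2\sigma^2}{2n}+\frac\alpha2\E\Big\|\nabla f(\tilde\bx^t)-\frac1n\sum_i\nabla f_i(\bx_i^t)\Big\|_2^2.
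\]
The last expectation is at most $(\chi_t+\frac\alpha\theta m_{t-1})^2$, where $m_t^2=\E\|\theta\bar\bv^t\|_2^2$. The kernel $(\theta\beta^j)_{j\ge0}$ has $\ell_1$-norm one and $\ell_2$-norm at most $\sqrt\theta$. Hence $\avg m\le\avg{\bar\bG}+\sigma\sqrt{\theta/n}$, by Young's inequality and \eqref{eq:orth}. Summing over $t$, we get
\[
\Big(1-\alpha-\frac{3\alpha^2}{\theta^2}\Big)\avg{\bar\bG}^2\le\frac{2\Delta}{\alpha T'}+\Big(1+\frac{3\alpha}\theta\Big)\frac{\alpha\sigma^2}n+3\avg\chi^2.
\]
The lemma follows from $\alpha\le\theta/4$ and $a/n=1/(aT)=\eps^2$.\qed

\subsection{Proof of Lemma~\ref{lem:period}}

Define
\[
\bF^t=\gamma\hX^t\bA+\alpha\bU,\qquad\bE^t=\gamma(\hX^t-\bX^t+\alpha\bU),\qquad\bP^t=\bF^t-\bE^t\bA=\gamma(\bX^t-\alpha\bU)\bA+\alpha\bU.
\]
Here $\bF^t$ is the part of $\alpha\bU$ that the consensus term fails to cancel. The updates become
\begin{equation}\label{eq:XP}
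\bX^{t+1}=\bX^t-\bR^t-\bF^{t+1},\qquad\bP^{t+1}=\bP^t-\gamma(\bR^t+\bF^{t+1})\bA.
\end{equation}
We also have $\gamma(\hX^t-\bX^{t+1/2})=\bE^t+\gamma\bR^t$ and $\bE^{t+1}=\gamma(\hX^{t+1}-\bX^{t+1/2})+\gamma\bF^{t+1}$. Hence, for $t<b$,
\begin{equation}\label{eq:E}
\|\bE^{t+1}\|\le q_t(\|\bE^t\|+\gamma w)+\gamma\|\bF^{t+1}\|,
\end{equation}
where $q_t=\sqrt{1-\omega}$ if $t$ is active and $q_t=1$ if it is silent. In a silent iteration, $\bF^{t+1}=\bF^t$. In an active one, $\|\bF^{t+1}-\bF^t\|\le4(\|\bE^t\|+\gamma w)$.

Let $z_t=\|\bP^t\|+\|\bE^t\|+w$. Then $\|\bF^t\|\le2z_t$ and $\|\bF^{t+1}\|\le6z_t$, and so
\begin{equation}\label{eq:z}
z_{t+1}\le z_t+3\gamma(w+\|\bF^{t+1}\|)\le(1+21\gamma)z_t.
\end{equation}

\paragraph{Active iterations.}
Consider $\ell$ active iterations starting at time $\tau$. Since $\gamma\ell$ is small, \eqref{eq:z} gives $z_t\le2z_\tau$ throughout. Since $(1-\omega)^{\ell/2}\le1/T\le\gamma$, \eqref{eq:E} gives $\|\bE^{\tau+\ell}\|\lesssim\gamma\ell z_\tau$.

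\paragraph{One stage.}
Let stage $j$ run from $\tau$ to $\tau'$, so that $\gamma(\tau'-\tau)\le2/\delta$. During its silent part, $\bF^t$ stays equal to $\bF^\tau$. The first inequality in \eqref{eq:z} and the previous paragraph give $z_t\le\poly\cdot z_\tau$ throughout the stage. It follows that $\gamma\sum_{t=\tau}^{\tau'-1}\bF^{t+1}$ differs from $h_j\bF^\tau$ by at most $\poly\cdot\gamma z_\tau$. Using $\bF^\tau=\bP^\tau+\bE^\tau\bA$, we obtain
\begin{equation}\label{eq:stage}
\Big\|\bP^{\tau'}-\bP^\tau(\bI-h_j\bA)+\gamma\sum_{t=\tau}^{\tau'-1}\bR^t\bA\Big\|\le\poly\cdot(\|\bE^\tau\|+\gamma z_\tau),\qquad\|\bE^{\tau'}\|\le\poly\cdot\gamma z_\tau.
\end{equation}

\paragraph{One sweep.}
Now let a sweep run from $\tau$ to $\tau'$, and let $Z$ be the maximum of $z_t$ over the endpoints of its stages. Every matrix inside the first norm of \eqref{eq:stage} is unchanged by right multiplication by $\Pi$. So we can unroll \eqref{eq:stage} using Fact~\ref{fact:cheb}; the last $J$ factors are bounded by one. This gives $Z\le\poly\cdot(z_\tau+\gamma Z)$, and hence $Z\le\poly\cdot z_\tau$. Unrolling once more with \eqref{eq:sweep}, we get
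\[
\|\bP^{\tau'}\|\le\tfrac15\|\bP^\tau\|+\phi+\poly\cdot(\|\bE^\tau\|+\gamma z_\tau),\qquad\|\bE^{\tau'}\|\le\poly\cdot\gamma z_\tau.
\]
Let $V_t=\|\bP^t\|+\gamma^{-1/4}\|\bE^t\|$. Because $\poly\cdot\gamma^{1/4}$ is small, these bounds imply
\[
V_{\tau'}\le\tfrac12V_\tau+\phi+\sqrt\gamma\,w.
\]

\paragraph{The whole period.}
After the opening $\ell$ iterations we have $V_\ell\lesssim z_0$. Also $\phi\le\poly\cdot w$. Therefore
\begin{equation}\label{eq:end}
z_t\le\poly\cdot z_0\quad(t\le b),\qquad V_b\lesssim z_0/T^2+\phi+\sqrt\gamma\,w.
\end{equation}
The definitions of $\bP^t$ and $\bE^t$ give
\[
z_0\lesssim\gamma\chi_0+\alpha\|\bU\|+w,\qquad\chi_t\lesssim\frac{\|\bP^t\|+\|\bE^t\|+\alpha\|\bU\|}{\gamma\delta}.
\]
We have $\gamma\delta\ge\rho$, and $1/\gamma\lesssim K\sqrt\gamma$ by \eqref{eq:K}. This proves the first claim of the lemma.

For $b\le t\le K$, the matrices $\hX^t$ and $\bF^t$ are constant. By \eqref{eq:XP}, $\bX^t=\bX^b-(t-b)\bF^b-\sum_{u=b}^{t-1}\bR^u$. Since $\|\bF^b\|\le2V_b$ and $1/\rho\le K$, we get
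\[
\chi_t\lesssim\frac{\alpha\|\bU\|}\rho+KV_b+\Big\|\sum_{u=b}^{t-1}\bR^u\Big\|.
\]
The second claim follows from \eqref{eq:end}.\qed

\subsection{Proof of Lemma~\ref{lem:Gamma}}

The quantity $\Gamma$ is a seminorm of the sequence $(\bU,\bR^0,\bR^1,\dots)$. So we may bound the contributions of $\bS$ and $\bN$ separately. Recall that $\alpha/\rho=c_*\eps$.

\paragraph{Contribution of $\bS$.}
Here $\bU=\bS^0\Pi$ and $\bR^t=\alpha(\bS^t-\bS^0+\bar\bS^0)$. By Cauchy--Schwarz, $\|\bS^t-\bS^0\|\le v\sqrt{t/K}$ for $t<K$. Thus $\|\bU\|\le S+v$ and $\|\bR^t\|\le\alpha(\bar S+2v)$. Since $\bar\bS^0\bA=\mathbf 0$, we have $\phi\le\poly\cdot\alpha v\sqrt{b/K}\le\alpha v$. The contribution is $\mathcal{O}(\alpha S/\rho+\alpha K(\bar S+v))$.

\paragraph{Contribution of $\bN$ for light momentum.}
Here $\bU=\mathbf 0$ and $\bR^t=\alpha\bN^t$, so $w\le\alpha\sigma$. On an eigenvector of $\bA$ with eigenvalue $\lambda$, the sum that defines $\phi$ gives the weight $\gamma\lambda s_j(\lambda)$ to each iteration of stage $j$. That stage has at most $2h_j/\gamma$ iterations. By \eqref{eq:sweep}, the squared weights sum to at most $6\gamma$. Convolution with $\Phi$ does not increase this sum, so \eqref{eq:orth} gives $\phi\le\alpha\sigma\sqrt{6\gamma}$. In the same way, the last term of $\Gamma$ is at most $\alpha\sigma\sqrt K$. In this case $K\le1/(\rho\sqrt\gamma)\le\rho^{-2}$, so the contribution is $\mathcal{O}(\alpha\sigma/\rho)$.

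\paragraph{Contribution of $\bN$ for heavy momentum.}
Here $\|\bU\|\le\sigma$ and $\bR^t=\alpha(\bN^t-\bN^0+\bar\bN^0)$. Let $\psi=\min\{\sqrt\theta,\theta\sqrt K\}$. The maximum in \eqref{eq:K} is attained by its second or third term, so $K\psi\le1/\rho$. Moreover, $\theta K\gtrsim(a/\rho^2)^{1/3}=n^{-1/3}$, so $\sqrt{\theta/n}\lesssim\psi$. By \eqref{eq:noise}, $\|\bR^t\|\lesssim\alpha\sigma\psi$ for all $t<K$. Since $\bar\bN^0\bA=\mathbf 0$, \eqref{eq:noise} also gives $\phi\le\poly\cdot\alpha\sigma\theta\sqrt b$. This is at most $\alpha\sigma\psi$, because $b\le\poly/\sqrt\rho$ and $\min\{1/\theta,K\}\ge\delta/\rho$. The contribution is again $\mathcal{O}(\alpha\sigma/\rho)$.\qed

\subsection{Proof of Lemma~\ref{lem:variation}}

We have $\partial\bS=\Phi*\partial\bG$. The initial jump $\partial\bG^0=\bG^0$ contributes at most $\|\bG^0\|\sqrt{2\theta/T}=\|\bG^0\|\,a\sqrt{2\theta/n}$ to $\avg{\partial\bS}$.

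For light momentum, we use $\|\partial\bG^t\|\le\|\partial\bX^t\|\le\alpha\|\bD^{t-1}\|+2\gamma\chi_t$ for $t\ge1$. This gives
\[
\avg{\partial\bS}\lesssim a(\|\bG^0\|+\avg\bG+\sigma)+\gamma\avg\chi.
\]
Both claims follow from $a^2K^2\le a^2\rho^{-3}\le\eps$ and $aK^2\gamma\le a\rho^{-2}\le1$.

For heavy momentum, write $\bG=\bG_1+\bG_2$, where $\bG_1^t$ has columns $\nabla f_i(\bar\bx^t)$. Then $\|\partial\bG_1^t\|\le\alpha\|\bar\bD^{t-1}\|$ for $t\ge1$, and $\|\bG_2^t\|\le\chi_t$. From $\partial\bS=\Phi*\partial\bG_1+\partial\Phi*\bG_2$ we get
\[
\avg{\partial\bS}\lesssim a\sqrt{\theta/n}\,(\|\bG^0\|+\sigma)+a\avg{\bar\bG}+\theta\avg\chi\le\theta\big(\eps(\|\bG^0\|+\sigma)+\avg{\bar\bG}+\avg\chi\big),
\]
where we used $a\le\theta$. Finally, $aK^2\theta\le\max\{a/\rho^2,(a/\rho^2)^{2/3}\}\le1$ by \eqref{eq:K}. This also implies $aK\le1$, and both claims follow.\qed

\section{Lower Bound: Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

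Fix a $C$-admissible tuning. In this section, $\lesssim$, $\gtrsim$, and $\mathcal{O}(\cdot)$ hide constants that depend only on $C$, and $T$ is large in terms of $C$ and $\bW$. Put
\[
\theta_+=\max\{\theta,a\},\qquad K=K(\theta_+),\qquad\alpha_j=\alpha(1-\beta^{j+2}).
\]
The sequence $\alpha_j$ is non-decreasing, and $\alpha_j/(j+2)$ is non-increasing. Since $\bW$ is regular, $\delta$ is the smallest non-zero eigenvalue of $\bA$. The eigenvalues of $\bA$ lie in $[0,1]$ and have mean at least $\frac12$, so at least $n/3$ of them are $\frac14$ or larger. Let $\hub(u)=u^2/2$ for $|u|\le1$, and $\hub(u)=|u|-\frac12$ otherwise.

\subsection{The Hard Instance}

Write $\bx=(z,\by)$ with $z\in\R$ and $\by\in\R^n\oplus\R^{2(nT)^2}$. Let $\zeta$ be a smooth function with $\zeta=0$ on $[0,1]$, $\zeta=1$ on $[2,\infty)$, and $0\le\zeta'\le2$. Define
\[
f(z,\by)=c_\circ\Big[\frac{z^2}2+5r^2\hub\Big(\frac{\|\by\|_2}r\Big)-r^2\arctan\Big(\frac zr\Big)\,\zeta\Big(\frac{\|\by\|_2}r\Big)\Big],\qquad r=\frac{1000\sqrt C\,\eps}{c_\circ}.
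\]
The absolute constant $c_\circ>0$ is chosen so that $\nabla f$ is $1$-Lipschitz and $\|\nabla_\by f\|_2\le r$. Note that $\nabla_\by f$ is a scalar multiple of $\by$.

Take the orthogonal projector onto the $\delta$-eigenspace of $\bA$. Its columns have equal norms by transitivity. Rescale them to unit vectors $\bb_1,\dots,\bb_n\in\R^n$; these sum to zero. Set
\[
F_i(\bx,\xi)=f(\bx)+\langle\bb_i+\xi,\by\rangle,
\]
where $\xi$ is a uniformly random signed coordinate vector of $\R^{2(nT)^2}$. The compressor uses one coin per iteration for all nodes. It returns its input with probability $\omega$, and $\mathbf 0$ otherwise. For large $T$, this is an instance in the sense of Section~\ref{sec:main}.

Let $\mathcal E$ be the event that the $nT$ samples $\xi_i^t$ are orthonormal and that $\frac1T\sum_t\|\nabla f(\bar\bx^t)\|_2^2\le4C\eps^2$. A union bound and Markov's inequality give $\Pr(\mathcal E)\ge\frac12$. \emph{From now on we fix an outcome in $\mathcal E$.}

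Let $\pi$ be a permutation that preserves $\bW$. There is an orthogonal map that fixes the $z$-axis and sends $\bb_i\mapsto\bb_{\pi(i)}$ and $\xi_i^t\mapsto\xi_{\pi(i)}^t$ for all $i,t$. It preserves $f$. By induction on $t$, it sends the state of node $i$ to the state of node $\pi(i)$. So all nodes have the same coordinate $z^t$, the same norm $\|\by_i^t\|_2$, and the same triggering decisions.

Call $s$ a \emph{refresh time} if the nodes fire in iteration $s-1$ and the coin succeeds. Then $H$ divides $s$ and $\hX^s=\bX^{s-1/2}$. At other times $\hX$ does not change. Let $N_r$ be the number of refresh times. A \emph{gap} is an interval $[s,s')$ from one refresh time to the next, the last one ending at $T$. A time $t$ is \emph{good} if $T/2\le t<3T/4$ and $\|\by_i^t\|_2\le2r$.

\subsection{Proof Outline of Theorem~\ref{thm:lower}}

The first two lemmas are the only places where admissibility is used.

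\begin{lemma}\label{lem:steps}
We have $\alpha\gtrsim a$ and $\eta\gtrsim a\theta_+$. Moreover, $\alpha_j\gtrsim a$ for $j\ge T/4$.
\end{lemma}

\begin{lemma}\label{lem:good}
There are at least $T/8$ good times.
\end{lemma}

The next lemma says that the consensus term must be strong. The last one uses this to limit the number of good times in a gap. Let $k_0=\lceil K/\nu\rceil$, and call a gap \emph{long} if its length is at least $k_0$. Call a long gap \emph{isolated} if none of the $\nu-1$ gaps before it is long.

\begin{lemma}\label{lem:stiff}
We have $H\lesssim1/\rho$. Moreover, $N_r\gtrsim\rho T$ or $\gamma\delta/H\gtrsim\rho$.
\end{lemma}

\begin{lemma}\label{lem:gaps}
Suppose $\gamma\delta/H\gtrsim\rho$. Then {\sf (i)} every gap contains $\mathcal{O}(K)$ good times, and {\sf (ii)} a long gap that is not isolated contains at most $k_0$ good times.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
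We claim that $N_r\gtrsim\nu T/K$. In the first case of Lemma~\ref{lem:stiff}, this holds because $\rho K\ge\nu$ for large $T$. Consider the second case. Every good time lies in a gap (Lemma~\ref{lem:fresh} below), and there are at most $N_r/\nu+1$ isolated gaps. By Lemmas~\ref{lem:good} and~\ref{lem:gaps},
\[
T/8\le\mathcal{O}(K)(N_r/\nu+1)+N_rk_0.
\]
Since $\nu\le K\le\sqrt T$, the claim follows.

The claim holds for every outcome in $\mathcal E$, so $\E N_r\gtrsim\nu\Psi(\theta_+)$. Each coin is independent of the triggering decision that precedes it. Hence the expected number of messages per node is $\E N_r/\omega$, which proves the first statement.

If $c_t\equiv0$, then on $\mathcal E$ the nodes fire at every opportunity, since $\bx_i^{t+1/2}-\hat\bx_i^t$ has a non-zero component along $\xi_i^t$. By Lemma~\ref{lem:stiff}, they send $\lfloor T/H\rfloor\gtrsim\rho T=(nT)^{3/4}$ messages.
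\end{proof}

\subsection{Proof of Lemma~\ref{lem:steps}}

We apply \eqref{eq:adm} to two other instances. Both are one-dimensional, with equal objectives, no noise, and no compression, so the consensus term vanishes.

First take the objective $s^2\hub((x-1/s)/s)$ with $s^2=2C\eps^2\le\frac12$. Its derivative is $-s$ for $x\le1/(2s)$, and there the iterate moves by at most $\alpha s$ per iteration. If $\alpha sT\le1/(2s)$, all squared gradients equal $2C\eps^2$, which contradicts \eqref{eq:adm}. Hence $\alpha\ge a/(4C)$ and $\eta\gtrsim a\theta$.

Next we show $\eta\gtrsim a^2$. We may assume $\eta<1$. For the objective $(x-1)^2/2$, the gradients satisfy $g_0=-1$ and $g_{t+1}=(1-\eta)((1+\beta)g_t-\beta g_{t-1})$ for $t\ge1$. The characteristic roots $r_1,r_2$ lie in the closed unit disk and have product $p=\beta(1-\eta)$. By Cayley--Hamilton, $g_{2t}=(r_1^t+r_2^t)g_t-p^tg_0$, so $p^{2t}\le5(g_t^2+g_{2t}^2)$. Summing and using \eqref{eq:adm}, we get $\sum_{t<T/2}p^{2t}\le10C/a$. As $aT\to\infty$, this forces $1-p\gtrsim a$. But $1-p\le\theta+\eta=\eta(1+1/\alpha)\lesssim\eta/a$, so $\eta\gtrsim a^2$.

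Finally, for $j\ge T/4$ we have $\alpha_j\gtrsim\min\{\alpha,\eta T\}\gtrsim a$.\qed

\subsection{Proof of Lemma~\ref{lem:good}}

We have $c_\circ|z|\le2\|\nabla f(z,\by)\|_2$ everywhere. Indeed, if $\|\by\|_2\le r$, then $\partial_zf=c_\circ z$. Otherwise $\|\nabla_\by f\|_2\ge(5-\pi)c_\circ r$ and $|\partial_zf-c_\circ z|\le c_\circ r$. So on $\mathcal E$,
\[
\Sigma:=\sum_{t<T}|z^t|\le\frac{4\sqrt C\eps T}{c_\circ}=\frac{rT}{250}.
\]
Choose $\tau\in[7T/8,T)$ with $|z^\tau|\le9\Sigma/T$. By Lemma~\ref{lem:steps}, $|z^\tau|\le c_\circ\alpha_T\Sigma$ for large $T$. The consensus term does not act on $z$, so $z^\tau=-\sum_{t<\tau}\alpha_{\tau-1-t}\,\partial_zf(\bx_i^t)$. With $\zeta_t=\zeta(\|\by_i^t\|_2/r)$, this gives
\[
r\sum_{t<\tau}\frac{\alpha_{\tau-1-t}\,\zeta_t}{1+(z^t/r)^2}=\frac{z^\tau}{c_\circ}+\sum_{t<\tau}\alpha_{\tau-1-t}z^t\le2\alpha_T\Sigma.
\]
For $t<3T/4$ we have $\alpha_{\tau-1-t}\ge\alpha_T/9$. Using $1\le\frac1{1+u^2}+|u|$, we obtain $\sum_{t<3T/4}\zeta_t\le19\Sigma/r\le T/10$. A time in $[T/2,3T/4)$ that is not good has $\zeta_t=1$, and the lemma follows.\qed

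\subsection{Useful Lemmas}

Let $\bY^t$ have columns $\by_i^t$. For an orthonormal eigenbasis of $\bA$, every good time satisfies
\begin{equation}\label{eq:budget}
\textstyle\sum_\bq\|\bY^t\bq\|_2^2=\|\bY^t\|_F^2\le4nr^2.
\end{equation}
We bound these norms from below through a scalar system. Fix an eigenvalue $\lambda$, a window $I=[t-k,t)\subseteq[0,T)$, and a real sequence $(e_u)_{u\in I}$, which we call the \emph{drive}. Starting from $y^{t-k}=\hat y^{t-k}=0$, let
\[
\hat y^{u+1}=\begin{cases}y^u+e_u&\text{if $u+1$ is a refresh time},\\ \hat y^u&\text{otherwise},\end{cases}\qquad y^{u+1}=y^u+e_u-\gamma\lambda\,\hat y^{u+1}\,\mathbf 1\{H\mid u+1\}.
\]
Put $\mu_\lambda=\gamma\lambda/H$ and $j_H=H(\lfloor j/H\rfloor+1)\in(j,j+H]$. For consecutive refresh times $s<s'$ and for $0\le j<s'-s$, we have
\begin{equation}\label{eq:hold}
\hat y^{s'}=(1-\mu_\lambda(s'-s))\,\hat y^s+\sum_{u=s}^{s'-1}e_u,\qquad y^{s+j}=(1-\mu_\lambda j_H)\,\hat y^s+\sum_{u=s}^{s+j-1}e_u.
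\end{equation}
The second identity also holds in the last gap.

\begin{lemma}\label{lem:test}
Let $k\le1/(4nr^2)$, and let $\bq$ be a unit eigenvector for $\lambda$. For every non-zero drive,
\[
\|\bY^t\bq\|_2\gtrsim\frac{a\,|y^t|}{\|e\|_2+\|\partial e\|_2/\theta_+}.
\]
The norms of $e$ and $\partial e$ are taken over $I$, with $e_{t-k-1}=0$.
\end{lemma}

\begin{proof}
Let $\kappa_u$ be the output $y^t$ for the drive $(-\alpha\Phi_{u'-u})_{u'\in I}$. Let $\mathsf P$ be the orthogonal projector onto the span of $\{\xi_i^u:i\le n,\ u\in I\}$. It annihilates each $\bb_i$. Since $\nabla_\by f$ is parallel to $\by$, it also annihilates the models, copies, and buffers at the start of the window. By linearity,
\[
\mathsf P\bY^t\bq=\sum_{u\in I}\kappa_u\sum_iq_i\big(\xi_i^u+\mathsf P\nabla_\by f(\bx_i^u)\big).
\]
The vectors $\sum_iq_i\xi_i^u$, $u\in I$, are orthonormal, and $\|\sum_iq_i\nabla_\by f(\bx_i^u)\|_2\le\sqrt n\,r$. Thus
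\[
\|\bY^t\bq\|_2\ge(1-r\sqrt{nk})\|\kappa\|_2\ge\tfrac12\|\kappa\|_2.
\]
Now solve $-\alpha\Phi*g=e$ on $I$, with $g$ vanishing before $I$. Then $|y^t|=|\langle\kappa,g\rangle|\le\|\kappa\|_2\|g\|_2$. The form of $\Phi$ gives
\[
\partial e_u+\theta e_{u-1}=e_u-\beta e_{u-1}=-\eta\big((1+\beta)g_u-\beta g_{u-1}\big).
\]
By the triangle inequality, $\|g\|_2\le\|\partial e\|_2/\eta+\|e\|_2/\alpha$. Lemma~\ref{lem:steps} completes the proof.
\end{proof}

Let $K_1=\lceil C'\max\{(\rho\theta_+)^{-2/3},\rho^{-2}\}\rceil$, where the constant $C'=C'(C)\ge1$ is chosen in the next proof. Then $K\le K_1\lesssim1/(an^{1/3})$, whereas $nr^2$ is a constant multiple of $a$. We choose $n_0$ so that $3K_1\le1/(4nr^2)$. Every window below has length at most $3K_1=\mathcal{O}(\sqrt T)$ and ends after $T/2$, so Lemma~\ref{lem:test} applies to it.

\begin{lemma}\label{lem:fresh}
If $t$ is good, there is a refresh time in $(t-K_1,t]$.
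\end{lemma}

\begin{proof}
Suppose not, and take the drive $1,2,\dots,k$ with $k=K_1$. Then $y^t\ge k^2/2$ for every $\lambda$. Lemma~\ref{lem:test} gives $\|\bY^t\bq\|_2\gtrsim a\min\{\sqrt k,\theta_+k^{3/2}\}\ge\sqrt{C'}\,\eps$ for every $\bq$, with a constant that does not depend on $C'$. For large $C'$, this contradicts \eqref{eq:budget}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:stiff}}

The rows of $[\bb_1,\dots,\bb_n]$ are eigenvectors of $\bA$ for $\delta$. By induction, the $\R^n$-component of $\by_i^t$ equals $-y^t\bb_i$, where $y^t$ follows the scalar system with $\lambda=\delta$ from time zero. Because $\|\nabla_\by f\|_2\le r$, its drive satisfies $|e_u-\alpha_u|\le r\alpha_u$. Write $\mu=\gamma\delta/H$.

Let $s+j$ be a good time in the gap that starts at $s$. Then $j<K_1$ and $s\ge T/4$. For $s\le u<s+j$ we have $1\le\alpha_u/\alpha_s\le1+\mathcal{O}(K_1/T)$. Hence
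\[
\sum_{u=s}^{s+j-1}e_u=\alpha_s\big(j+\mathcal{O}(rK_1+K_1^2/T)\big)=\alpha_s\big(j+\mathcal{O}(1/\rho)\big).
\]
Also $|y^{s+j}|\le2r\lesssim\alpha_s/\rho$. Put $x=\hat y^s/\alpha_s$. By \eqref{eq:hold},
\begin{equation}\label{eq:affine}
|x+j-\mu x\,j_H|\le R,\qquad\text{where }R=\mathcal{O}(1/\rho).
\end{equation}
On each block $[mH,(m+1)H)$, both $x$ and $j_H$ are constant. So a block contains at most $2R+1$ good times. By Lemma~\ref{lem:good}, $T/8\le(T/H+1)(2R+1)$, which gives $H\lesssim1/\rho$. We enlarge $R$ so that $H\le R$.

If $\mu R\ge1/200$, we are done. Otherwise we count the good times in a gap, in two cases.

If $|1-\mu x|\ge\frac12$, then $|\mu x|\le3|1-\mu x|$. So \eqref{eq:affine} gives $|x+j(1-\mu x)|\le5R|1-\mu x|$, which has at most $10R+1$ integer solutions $j$.

If $|1-\mu x|<\frac12$, then $x>1/(2\mu)>100R$, and \eqref{eq:affine} gives $j(\mu x-1)\in[x-3R,x+3R]$. Any two solutions $j\le j'$ therefore satisfy $j'-j\le6Rj'/x\le12\mu Rj'$. A gap of length $k$ then contains at most $1+12\mu Rk$ good times.

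Summing over the gaps, we get $T/8\le N_r(10R+1)+12\mu RT$. Since $12\mu R<0.06$, this gives $N_r\gtrsim\rho T$.\qed

\subsection{Proof of Lemma~\ref{lem:gaps}}

Let $t=s+j$ be a good time in the gap that starts at $s$. By Lemma~\ref{lem:fresh}, $j<K_1$.

\paragraph{Part {\sf (i)}: the held term is noisy.}
If $\theta\le\rho^2$, then $K_1\lesssim K$ and there is nothing to prove. So let $\theta>\rho^2$, and put $m=\lceil\max\{1/\theta,\delta/\rho\}\rceil\le\lceil\rho^{-2}\rceil$. Take an eigenvalue $\lambda\ge\frac14$. Then $\mu_\lambda\gtrsim\rho/\delta\ge1/m$. We construct a slowly varying drive with $\hat y^s=1$, whatever the earlier refresh times are.

Let $\varphi(u)=(u-s+m)^2/m^2$, and cut $[s-m,s)$ into pieces at the refresh times. On a piece $[s',s'')$ of length $k$, let $\tau_u=h\min\{u-s',s''-u\}$, where $h\ge0$ is chosen so that
\[
\sum_{u=s'}^{s''-1}\tau_u=\sum_{u=s'}^{s''-1}\big(\varphi(u)-\varphi(s')\big).
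\]
The left side is $h\lfloor k^2/4\rfloor$ and the right side is at most $k(k-1)/m$, so we can take $h\le4/m$. Thus $\tau$ is $(4/m)$-Lipschitz on all of $[s-m,s)$. Define the drive
\[
e_u=\varphi(u+1)-\varphi(u)+\mu_\lambda(\varphi(u)-\tau_u)\quad(s-m\le u<s),\qquad e_{s-1+i}=e_{s-1}\Big(1-\frac im\Big)_+\quad(i\ge1).
\]
Its sum over a piece is $\varphi(s'')-(1-\mu_\lambda k)\varphi(s')$. By \eqref{eq:hold} and induction over the pieces, $\hat y^{s''}=\varphi(s'')$. In particular, $\hat y^s=1$.

The drive has at most $2m$ non-zero entries, with $|e_u|\lesssim\mu_\lambda$ and $|\partial e_u|\lesssim\mu_\lambda/m$. As $\theta m\ge1$, we get $\|e\|_2+\|\partial e\|_2/\theta\lesssim\mu_\lambda\sqrt m$. By \eqref{eq:hold}, $|y^t|\ge\mu_\lambda(j-\mathcal{O}(m))$. Lemma~\ref{lem:test} now gives
\[
\|\bY^t\bq\|_2\gtrsim a\,(j-\mathcal{O}(m))/\sqrt m
\]
for at least $n/3$ of the eigenvectors. By \eqref{eq:budget}, $j\lesssim m+\sqrt m/\rho\lesssim\sqrt m/\rho\lesssim K$.

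\paragraph{Part {\sf (ii)}: a long gap needs many refreshes before it.}
Suppose that the gap is long but not isolated, and that $j\ge k_0$. The nearest earlier long gap is followed by gaps of lengths $k_1,\dots,k_l<k_0$, with $0\le l\le\nu-2$, and then by the present gap. On the last $k_0$ iterations of that earlier gap, take a tent-shaped drive with sum one, and let the drive vanish afterwards. Then $\|e\|_2\lesssim k_0^{-1/2}$ and $\|\partial e\|_2\lesssim k_0^{-3/2}$. The window has length at most $\nu k_0+K_1\le3K_1$. By \eqref{eq:hold},
\[
y^t=(1-\mu_\lambda j_H)\,p(\lambda),\qquad p(\lambda)=\prod_{i=1}^l\Big(1-\frac{\gamma k_i}H\lambda\Big).
\]
The polynomial $p$ has degree less than $\nu$, and $p(0)=1$. Lagrange interpolation at the $\nu$ non-zero eigenvalues shows that $|p(\lambda)|\ge c_\bW$ at one of them, where $c_\bW>0$ depends only on $\bW$. For this eigenvalue, $|y^t|\gtrsim c_\bW\rho k_0$, since $\mu_\lambda\gtrsim\rho$ and $\rho k_0\to\infty$.

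By \eqref{eq:K}, $K\gtrsim\sqrt\delta\rho^{-3/2}$ and $\theta_+K^{3/2}\gtrsim1/\rho$. With constants that may now depend on $\bW$, Lemma~\ref{lem:test} gives
\[
\|\bY^t\bq\|_2\gtrsim a\rho k_0\min\{\sqrt{k_0},\theta_+k_0^{3/2}\}\gtrsim a\rho^{-5/4}=\eps\rho^{-1/4}.
\]
For large $T$ this exceeds $2\sqrt n\,r$, which contradicts \eqref{eq:budget}. Hence $j<k_0$.\qed

\end{document}
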